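\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\bomega}{{\boldsymbol\omega}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\begin{document}
\title{A trichotomy for discrete models of marginal independence with collapsed levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

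\begin{abstract}\small
Log-mean linear models can express marginal independence between dichotomized variables once a baseline level has been fixed. We determine what happens when other collapsings of the levels are admitted. Every list of marginal independencies between separately collapsed variables defines a smooth model, linear in the cumulants. Our main result classifies the logic of these statements for every fixed family of admissible collapsings that contains the uncollapsed variable and is closed under common coarsening. Exactly three cases occur. Implication is decidable in polynomial time, coNP-complete or PSPACE-complete, and the worst-case factor by which it magnifies errors is, respectively, linear, exponential or doubly exponential in the number of variables. The first two cases have a finite complete system of inference rules, whereas in the third a complete system needs rules with exponentially many premises. For variables with at least three levels, a baseline gives the second case, and any one further dichotomization gives the third. This happens for single-nucleotide polymorphisms when the overdominant coding is used along with the dominant and recessive ones.
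\end{abstract}

\section{Introduction}\label{SEC:intro}
A model of marginal independence for a contingency table is specified by a list of statements, each saying that two disjoint groups of variables are independent. The list is often read off a bi-directed graph \citep{cw1993,ric2003,dr2008}, but arbitrary lists are also well understood. They define smooth models \citep{bps2022,ps2024}. Their consequences are generated by a few simple rules and can be recognized in polynomial time \citep{gpp1991}. Premises that hold approximately give conclusions that hold approximately, with a polynomial loss \citep{kenig2021}. These properties set marginal independence apart from conditional independence, which has singular models \citep{drton2009}, no finite axiomatization \citep{studeny1992}, and implications that admit no linear error bound \citep{ks2022}.

In applications, independence may appear only after some levels of the variables have been merged. \citet{roverato2013} brought statements of this kind into the theory. Building on the log-mean linear (LML) parameterization of \citet{rll2013}, he fixed a baseline level for each variable and replaced the variable by the indicators of its other levels. He then showed that bi-directed graphs on these indicators correspond to zero constraints on a single parameter vector. The baseline decides which collapsings can be mentioned, and he left open how to choose it when no level is distinguished and when the variable is ordinal. Behind these questions lies a more basic one: is the baseline only a convenience, or does the theory need it? The issue already arises in his motivating example.

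\begin{exmp}[\emph{Genetic association analysis}]\label{EXA:snp}
A single-nucleotide polymorphism (SNP) is a variable with three levels, the genotypes $WW$, $WM$ and $MM$. It has three dichotomizations. The \emph{dominant} coding $D$ separates $WW$ from the rest, the \emph{recessive} coding $R$ separates $MM$, and the \emph{overdominant} coding $O$ separates $WM$. All three are offered by standard software for association studies \citep{gonzalez2007}. With baseline $WM$, an LML model can state that a phenotype is independent of a panel of SNPs, some coded as $D$, some as $R$ and some left uncollapsed. No baseline makes $D$, $R$ and $O$ available together.
\end{exmp}

In this paper we answer the question for every \emph{coding system}. By this we mean a fixed family of admissible collapsings, shared by all variables, that contains the uncollapsed variable and is closed under common coarsening. Smoothness needs no baseline, because all the statements are linear constraints on the cumulants. The logical properties listed above, however, depend sharply on the system. Our main result, Theorem~\ref{THM:main}, shows that there are exactly three types of coding system, distinguished by a linear-algebraic condition on a single variable. For $p$ variables they behave as follows.
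\begin{center}\small
\begin{tabular}{lccc}
\hline
 & Type I & Type II & Type III\\
\hline
Dichotomizations of a SNP & at most one & two & three\\
Deciding implication & polynomial & coNP-complete & PSPACE-complete\\
Premises needed in a rule & at most two & bounded & $2^{\Theta(p)}$\\
Worst magnification of errors & $\Theta(p)$ & $2^{\Theta(p)}$ & $2^{2^{\Theta(p)}}$\\
\hline
\end{tabular}
\end{center}
For variables with at least three levels, the baseline system is of type II, and it lies on the boundary. Adding any further dichotomization produces type III and rules out every smooth parameterization by zero constraints. The same holds for the system that merges adjacent levels of an ordinal variable.

The closest earlier results are those of \citet{gpp1991} and \citet{kenig2021} for uncollapsed variables, which form a system of type I, and our treatment of that type adapts the argument of the former. The vanishing of cumulants under independence is classical \citep{speed1983}, and the cumulant parameters below are a form of the additive interactions of \citet{streitberg1990,streitberg1999}. We use them to turn implication into an inclusion between sums of tensor products, a problem that resembles the quantum satisfiability of \citet{bravyi2006}. Encoding reversible moves by linear relations, as we do for type III, is an idea familiar from \citet{mm1982}. What is new is the classification, together with the lower bounds for types II and III.

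Section~\ref{SEC:background} sets up the notation and recalls the known theory. Section~\ref{SEC:param} treats parameterizations without a baseline, and Section~\ref{SEC:trichotomy} contains the trichotomy. Consequences for ordinal variables, SNP panels and log-linear models are drawn in Section~\ref{SEC:applications}, and Section~\ref{SEC:discussion} discusses the scope of the results. Appendix~\ref{APP} contains the proofs.

\section{Marginal independence of collapsed variables}\label{SEC:background}

\subsection{Collapsings and statements}
Consider variables $Y_V=(Y_v)_{v\in V}$, with $|V|=p$, where $Y_v$ has a finite set $I_v$ of at least two levels. The probability table $\varpi$ may contain zeros unless it is said to be positive.

A \emph{collapsing} of $Y_v$ is a partition $\rho$ of $I_v$, and $Y_v^{\rho}$ is the block that contains $Y_v$. We write $\pi\le\rho$ if $\pi$ is coarser than or equal to $\rho$, and $\pi\wedge\rho$ for the finest common coarsening. The partition into singletons is $\hat1$, the \emph{trivial} one-block partition is $\hat0$, and a \emph{dichotomization} is a partition into two blocks. Let $F_v$ be the space of real functions on $I_v$ whose values sum to zero, and let $F(\rho)$ be the subspace of those that are constant on the blocks of $\rho$. Then $\pi\le\rho$ if and only if $F(\pi)\subseteq F(\rho)$, and
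\[
F(\pi\wedge\rho)=F(\pi)\cap F(\rho).
\]

A \emph{statement} $\sigma$ consists of disjoint sets $A,B\subseteq V$ and a collapsing $\sigma_v$ for each $v\in A\cup B$. It asserts that
\[
Y_A^{\sigma}\ci Y_B^{\sigma},\qquad\mbox{where } Y_A^\sigma=(Y_v^{\sigma_v})_{v\in A}.
\]
A variable collapsed by $\hat0$ is regarded as deleted from $A\cup B$. The statement is \emph{trivial} if $A$ or $B$ is empty. It \emph{splits} a set $U$ if $U\subseteq A\cup B$ and $U$ meets both $A$ and $B$. Mutual independence of several groups is a conjunction of statements and needs no separate treatment. The \emph{discrepancy} of $\sigma$ is
\[
\delta_\sigma=\sum_{a,b}\bigl|\pr(Y^\sigma_A=a,\,Y^\sigma_B=b)-\pr(Y^\sigma_A=a)\,\pr(Y^\sigma_B=b)\bigr| .
\]

\subsection{Implication and inference rules}
A set $\Sigma$ of statements \emph{implies} $\sigma$, written $\Sigma\models\sigma$, if every distribution that satisfies $\Sigma$ satisfies $\sigma$. We take the trivial statements as axioms and consider the following valid rules.
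\begin{description}
\item[Symmetry.] The two sides of a statement may be exchanged.
\item[Coarsening.] Any $\sigma_v$ may be replaced by a coarser collapsing, including $\hat0$.
\item[Mixing.] From $Y^\sigma_A\ci Y^\sigma_B$ and $Y^\sigma_{A\cup B}\ci Y^\sigma_C$ infer $Y^\sigma_A\ci Y^\sigma_{B\cup C}$, with the same collapsings throughout.
\item[Pooling.] If $F(\sigma_v)=F(\pi_1)+\cdots+F(\pi_r)$ with $r<|I_v|$, infer $\sigma$ from the $r$ statements obtained by replacing $\sigma_v$ with $\pi_1,\ldots,\pi_r$.
\end{description}
A system of rules is \emph{complete} for a class of statements if, within that class, $\sigma$ can be derived from $\Sigma$ whenever $\Sigma\models\sigma$. \citet{gpp1991} proved that the first three rules are complete for uncollapsed variables. Pooling extends Lemma~4.3 of \citet{roverato2013}; its validity follows from inequality (\ref{EQN:pool}) in the Appendix.

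\subsection{The baseline and other coding systems}
Fix a baseline level for every variable. For $U\subseteq V$ and a cell $j_U$ without baseline levels, put $\mu^{j_U}=\pr(Y_U=j_U)$, with the value $1$ if $U=\emptyset$. The LML parameters are
\begin{equation}\label{EQN:lml}
\gamma^{j_U}=\sum_{C\subseteq U}(-1)^{|U\setminus C|}\log\mu^{j_C}.
\end{equation}
\citet[Theorem~4.2]{roverato2013} characterized, by the vanishing of some of these parameters, the Markov property for graphs in which variables are expanded into the indicators of their non-baseline levels. A set of such indicators of $Y_v$ carries the same information as a \emph{baseline collapsing}, that is, a partition in which every block not containing the baseline is a singleton. We generalize this family as follows.

\begin{defn}
Suppose that all variables have the same set $I$ of $k\ge2$ levels, and write $F$ for $F_v$. A \emph{coding system} is a family $\C$ of partitions of $I$ that contains $\hat0$ and $\hat1$ and is closed under $\wedge$. A \emph{$\C$-statement} is a statement whose collapsings all belong to $\C$.
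\end{defn}
The baseline collapsings form a coding system. So do the partitions of an ordered set into intervals, the family of all partitions, and any set of dichotomizations together with $\hat0$ and $\hat1$. Adding a dichotomization to a coding system gives another coding system.

\section{Parameterizations without a baseline}\label{SEC:param}
For $\emptyset\ne U\subseteq V$ and functions $f_v\in F_v$, let $m_U(f)=\Ex\prod_{v\in U}f_v(Y_v)$. The joint cumulants $\kappa_U(f)$ are given by either of the equivalent formulas \citep{speed1983}
\begin{equation}\label{EQN:cumulant}
m_U=\sum_{\Pp}\prod_{C\in\Pp}\kappa_C,\qquad
\kappa_U=\sum_{\Pp}(-1)^{|\Pp|-1}(|\Pp|-1)!\prod_{C\in\Pp}m_C ,
\end{equation}
where $\Pp$ runs over the partitions of $U$. Both $m_U$ and $\kappa_U$ are linear in each $f_v$, so they are linear functionals on $F_U=\bigotimes_{v\in U}F_v$. This multilinearity, which (\ref{EQN:lml}) lacks, lets one parameter serve all collapsings. For a statement $\sigma$ put
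\[
T_U(\sigma)=\bigotimes_{v\in U}F(\sigma_v)\quad\mbox{if $\sigma$ splits $U$},\qquad T_U(\sigma)=\{0\}\quad\mbox{otherwise},
\]
and let $T_U(\Sigma)=\sum_{\tau\in\Sigma}T_U(\tau)$. In the next two results the sets $I_v$ and the collapsings are arbitrary.

\begin{thm}\label{THM:linear}
The map $\varpi\mapsto\kappa=(\kappa_U)_{U\neq\emptyset}$ is a polynomial bijection, with polynomial inverse, from the real tables with total one onto $\bigoplus_{U\ne\emptyset}F_U^*$. It sends the uniform distribution to zero. A distribution satisfies a statement $\sigma$ if and only if $\kappa_U$ vanishes on $T_U(\sigma)$ for every $U$.
\end{thm}

\begin{cor}\label{COR:implication}
Let $\Sigma$ be any set of statements.
\begin{itemize}
\item[(i)] The positive distributions that satisfy $\Sigma$ form a curved exponential family of codimension $\sum_U\dim T_U(\Sigma)$.
\item[(ii)] $\Sigma\models\sigma$ if and only if $T_U(\sigma)\subseteq T_U(\Sigma)$ for every $U$.
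\item[(iii)] Some positive distribution satisfies the statements implied by $\Sigma$ and no others.
\end{itemize}
\end{cor}
By (iii), implication is the same for positive and for arbitrary distributions.

When $V=\{0,1,\ldots,n\}$, we think of $Y_0$ as a phenotype. For a vector of collapsings $\brho=(\rho_1,\ldots,\rho_n)$ we write $[\brho]$ for the statement
\[
Y_0\ci(Y_1^{\rho_1},\ldots,Y_n^{\rho_n}).
\]

\begin{exmp}[\emph{Genetic association analysis cont.}]
Take a binary phenotype and two SNPs, with $\Sigma=\{[D,D],[R,R],[O,O]\}$. The centred indicators $d$, $r$, $o$ of $WW$, $MM$, $WM$ satisfy $d+r+o=0$. The spaces $T_U(\Sigma)$ for $U=\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}$ have dimensions $2$, $2$ and $3$. The model is therefore smooth with seven degrees of freedom, although each statement has three. One parameter of association with the phenotype remains, namely $\kappa_V(f,d,r)=-\kappa_V(f,r,d)$, where $f$ spans $F_0$.
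\end{exmp}

The constraints in Theorem~\ref{THM:linear} are linear, but they need not set individual parameters to zero. We next determine when this can be arranged. A basis of $F$ is \emph{adapted} to $\C$ if it contains a basis of $F(\rho)$ for every $\rho\in\C$.

\begin{thm}\label{THM:zero}
For a coding system $\C$ and $p\ge2$, the following are equivalent:
\begin{itemize}
\item[(i)] $F$ has a basis adapted to $\C$;
\item[(ii)] the positive tables have a smooth parameterization in which every $\C$-statement is equivalent to the vanishing of a set of parameters.
\end{itemize}
If (i) holds, add a constant to each basis element $j$ to obtain a function $g_j\ge0$. Then (\ref{EQN:lml}), with $\mu^{j_U}=\Ex\prod_{v\in U}g_{j_v}(Y_v)$, is a parameterization as in (ii).
\end{thm}

\section{Prime collapsings and the trichotomy}\label{SEC:trichotomy}
Throughout this section the coding system $\C$ is fixed, the number $p$ of variables grows, and implied constants depend only on $\C$.

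\begin{defn}
A member $\rho$ of $\C$ is \emph{prime} if
\[
F(\rho)\not\subseteq\sum_{\pi\in\C,\ \pi\not\ge\rho}F(\pi).
\]
The system is of \emph{type I} if every non-trivial member is prime. It is of \emph{type II} if it is not of type I but, for every $\rho\in\C$, the space $F(\rho)$ is the sum of the spaces $F(\pi)$ with $\pi\le\rho$ prime. Otherwise it is of \emph{type III}.
\end{defn}

We measure the logic of $\C$-statements in three ways.
\begin{itemize}
\item The \emph{implication problem} takes a list $\Sigma$ of $\C$-statements and a $\C$-statement $\sigma$, and asks whether $\Sigma\models\sigma$.
\item $M_p$ is the least integer such that every implication between $\C$-statements on $p$ variables can be derived in valid steps with at most $M_p$ premises each. The steps may use any $\C$-statements, even on additional variables.
\item $K_p$ is the least constant such that $\delta_\sigma\le K_p\max_{\tau\in\Sigma}\delta_\tau$ for every distribution and every implication $\Sigma\models\sigma$ between $\C$-statements on $p$ variables. By continuity, restricting to positive distributions leaves $K_p$ unchanged.
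\end{itemize}

\begin{thm}\label{THM:main}
Let $\C$ be a coding system.
\begin{itemize}
\item[(i)] If $\C$ is of type I, the implication problem is solvable in polynomial time. Symmetry, coarsening and mixing are complete, and $\lfloor p/2\rfloor\le K_p\le3(p-1)$.
\item[(ii)] If $\C$ is of type II, the implication problem is coNP-complete. Symmetry, coarsening, mixing and pooling are complete, and $K_p=2^{\Theta(p)}$.
\item[(iii)] If $\C$ is of type III, the implication problem is PSPACE-complete, $M_p=2^{\Theta(p)}$ and $K_p=2^{2^{\Theta(p)}}$. In particular, no system of valid rules with a bounded number of premises is complete.
\end{itemize}
\end{thm}
The estimates of $K_p$ separate the three types without any assumption from complexity theory. For the systems usually met in practice, the type is found by counting dichotomizations.

\begin{cor}\label{COR:count}
Let $k\ge3$ and $p\ge2$. Suppose that, for every $\rho\in\C$, the space $F(\rho)$ is spanned by the lines $F(\pi)$ of the dichotomizations $\pi\le\rho$ in $\C$. If $\C$ has exactly $k-1$ dichotomizations, then it is of type II and has an LML parameterization as in Theorem~\ref{THM:zero}. Otherwise it is of type III, and no smooth parameterization expresses all $\C$-statements by zero constraints.
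\end{cor}

\begin{exmp}[\emph{Genetic association analysis cont.}]
A coding system for SNPs is of type I if it has at most one dichotomization, of type II if it has two, and of type III if it has all three. With three SNPs, any five of the statements
\[
[O,D,D],\quad[R,O,D],\quad[R,R,O],\quad[O,R,R],\quad[D,O,R],\quad[D,D,O]
\]
imply the sixth, and this cannot be derived by steps with fewer than five premises. The six statements correspond to the edges of an induced hexagon in the cube, and the lower bound on $M_p$ is proved by the same argument for longer induced cycles.
\end{exmp}

Four lemmas underlie the theorem. The first gives the upper bounds for types I and II.

\begin{lem}\label{LEM:prime}
Let $\Sigma$ be a set of $\C$-statements and let $\sigma$ be a $\C$-statement whose collapsings are all prime. Whether $\Sigma\models\sigma$ can be decided in polynomial time. If $\Sigma\models\sigma$, then $\sigma$ is derivable by symmetry, coarsening and mixing, and $\delta_\sigma\le3(p-1)\max_{\tau\in\Sigma}\delta_\tau$.
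\end{lem}

The lower bounds for types II and III use only statements of the form $[\brho]$, with $n=p-1$. Put $F(\brho)=\bigotimes_{v=1}^nF(\rho_v)$. For a real table $\psi$ on $I^n$, let $\|\psi\|$ be the sum of the absolute values of its entries, and let $\|\psi\|_{\brho}$ be the same sum for the table collapsed by $\brho$.

\begin{lem}\label{LEM:phenotype}
Let $Y_0$ have any number of levels, at least two.
\begin{itemize}
\item[(i)] If $\rho_1,\ldots,\rho_n$ are non-trivial, then $\{[\btau]:\btau\in\Tt\}\models[\brho]$ if and only if $F(\brho)\subseteq\sum_{\btau\in\Tt}F(\btau)$.
\item[(ii)] For every real table $\psi\ne0$ on $I^n$ with total zero, there is a distribution under which $\delta_{[\brho]}=\|\psi\|_{\brho}/\|\psi\|$ for all $\brho$.
\end{itemize}
\end{lem}

The third lemma is the reason why nothing lies between types II and III. It finds, in every system of type III, a configuration that behaves like the three codings of a SNP.

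\begin{lem}\label{LEM:three}
Let $\C$ be of type III. There are non-trivial $\omega,\pi\in\C$, a nonempty set $\Hh$ of non-trivial members of $\C$, and linear functionals $\phi_0,\phi_1$ on $F$ such that, with $H=\sum_{\eta\in\Hh}F(\eta)$,
\begin{itemize}
\item[(i)] $F(\omega)\subseteq F(\pi)+H$;
\item[(ii)] $\phi_1$ vanishes on $F(\omega)$, $\phi_0$ vanishes on $F(\pi)$, and $\phi_0+\phi_1$ vanishes on $H$;
\item[(iii)] $\phi_0$ does not vanish on $F(\omega)$.
\end{itemize}
\end{lem}

With this configuration, statements can express linear equations for a function on the cube. A \emph{word} is an element $s$ of $\{0,1,*,?\}^n$. For the standard basis $e_0,e_1$ of $\R^2$, put
\[
E_0=\R e_0,\quad E_1=\R e_1,\quad E_*=\R(e_0-e_1),\quad E_?=\R^2,\qquad E_s=\bigotimes_{v=1}^nE_{s_v}.
\]
A function $z:\{0,1\}^n\to\R$ is a linear functional on $(\R^2)^{\otimes n}$, and it \emph{satisfies} $s$ if it vanishes on $E_s$. Explicitly, however the positions marked $?$ are filled with bits, the alternating sum of $z$ over the positions marked $*$ is zero. A set $\Ss$ of words \emph{forces} $x\in\{0,1\}^n$ if $z(x)=0$ for every $z$ that satisfies $\Ss$, or equivalently if $E_x\subseteq\sum_{s\in\Ss}E_s$.

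Let $\Sigma(\Ss)$ consist of all statements $[\btau]$ obtained from a word of $\Ss$ by replacing $0$ with $\omega$, $1$ with $\pi$, $?$ with $\hat1$, and each $*$ with an arbitrary member of $\Hh$. Write $\bomega=(\omega,\ldots,\omega)$.

\begin{lem}\label{LEM:words}
Let $\C$ be of type III. Then $\Sigma(\Ss)\models[\bomega]$ if and only if $\Ss$ forces $0^n$.
\end{lem}

\section{Applications}\label{SEC:applications}

\subsection{Nominal and ordinal variables}
Let $k\ge3$. The baseline system satisfies the hypothesis of Corollary~\ref{COR:count} and has $k-1$ dichotomizations. Thus it is of type II, and adding any other dichotomization makes it of type III. This describes the options for a nominal variable with no natural baseline. A model may use any collapsings at all, and Corollary~\ref{COR:implication} gives its smoothness and its degrees of freedom. But once all collapsings are admitted, neither a common parameterization by zero constraints nor a finite complete system of rules exists.

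For an ordinal variable the natural system consists of the partitions into intervals. Its dichotomizations are the $k-1$ cuts, so it too is of type II and admits no further dichotomization without becoming of type III. Its LML parameters are obtained by inserting cumulative probabilities, the coordinates of \citet{ps2024}, into (\ref{EQN:lml}). For $k=3$ this is the baseline system of the middle level, which \citet{roverato2013} chose for the Copenhagen housing data. For $k\ge4$ it is not a baseline system. Finally, a single chain of nested groupings, such as the successive digits of a classification code, is of type I.

\subsection{Panels of SNPs}
For SNPs the constructions give explicit numbers.

\begin{cor}\label{COR:snp}
Consider statements $[\brho]$ for a binary phenotype and $n$ SNPs, with $\rho_v\in\{D,R,O,\hat1\}$.
\begin{itemize}
\item[(i)] It is PSPACE-complete to decide whether a list of such statements implies $[D,\ldots,D]$, even if every premise dichotomizes at most five SNPs.
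\item[(ii)] For $n\ge10$, put $N=2^{n-8}-1$. There are a list of $8n-34$ statements that implies $[D,\ldots,D]$ and a distribution with the following properties. All premises but one hold exactly, the remaining premise has discrepancy at most $2^{-N}$, and the conclusion has discrepancy at least $2^{-9}$.
\end{itemize}
\end{cor}
With 18 SNPs, for instance, 109 premises hold exactly and one holds to within $2^{-1023}$, while their logical consequence fails by at least $2^{-9}$. No realistic sample reveals a departure from any premise in its own collapsed table. Checking the statements of a type III model one at a time is therefore no substitute for checking the model.

\subsection{Collapsed margins and log-linear models}
Let $L(\brho)$ be the space of functions of $(Y_1^{\rho_1},\ldots,Y_n^{\rho_n})$, and let $\Tt$ be nonempty. The inclusion $L(\brho)\subseteq\sum_{\btau\in\Tt}L(\btau)$ says that, for every real table, the margin collapsed by $\brho$ is determined by the margins collapsed by the members of $\Tt$. It also says that the log-linear model with the latter margins as generators is unchanged when the former is added. Since
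\[
L(\brho)=\bigoplus_{C\subseteq\{1,\ldots,n\}}\ \bigotimes_{v\in C}F(\rho_v),
\]
Corollary~\ref{COR:implication} shows that the inclusion is equivalent to $\{[\btau]:\btau\in\Tt\}\models[\brho]$. Our hardness proofs use only statements of this form. Hence, for collapsings in $\C$, both questions are polynomial, coNP-complete or PSPACE-complete according to the type of $\C$.

\section{Discussion}\label{SEC:discussion}
The baseline of \citet{roverato2013} selects a maximal linearly independent set of dichotomizations. Among systems spanned by dichotomizations, this is exactly what is needed for zero constraints and for a finite complete system of rules. Beyond that point the models remain smooth, but their logic can simulate any computation in polynomial space.

The lower bounds concern the worst case and use statements that involve many variables. Corollary~\ref{COR:implication} decides implication in time polynomial in the size of the full table and the length of the list, so small tables present no difficulty.

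Our classification assumes closure under common coarsening, which enters in Lemma~\ref{LEM:three}. We do not know which behaviours are possible without it. We have also collapsed each variable separately, and our results do not cover collapsings of the joint levels of several variables. Finally, it would be useful to identify classes of lists, for example lists arising from sparse graphs, for which implication in a type III system remains efficient and stable.

\appendix
\section{Proofs}\label{APP}

\subsection*{Proof of Theorem~\ref{THM:linear}}
Every function on $I_v$ is uniquely a constant plus an element of $F_v$. Hence the space of functions on the full table is the direct sum of the constants and the spaces $F_U$, $U\neq\emptyset$. It follows that $\varpi\mapsto(m_U)$ is an affine bijection, and it sends the uniform distribution to zero. The formulas (\ref{EQN:cumulant}) define mutually inverse polynomial maps that fix zero. This proves the first two assertions.

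Let $\sigma$ have sides $A$ and $B$, let it split $U$, and take $f_v\in F(\sigma_v)$. The partitions of $U$ with no split block are the unions of a partition of $U\cap A$ and a partition of $U\cap B$. Therefore
\begin{equation}\label{EQN:split}
m_U(f)-m_{U\cap A}(f)\,m_{U\cap B}(f)={\sum_{\Pp}}'\prod_{C\in\Pp}\kappa_C(f),
\end{equation}
where the sum is over the partitions with at least one block split by $\sigma$. The functions of $Y^\sigma_A$ are spanned by the products $\prod_{v\in C}f_v(Y_v)$ with $C\subseteq A$ and $f_v\in F(\sigma_v)$, and likewise for $B$. So $\sigma$ holds if and only if the left side of (\ref{EQN:split}) is always zero.

If every $\kappa_C$ vanishes on $T_C(\sigma)$, the right side is always zero. Conversely, the right side is $\kappa_U(f)$ plus terms with a smaller split block. If it is always zero, induction on $|U|$ gives $\kappa_U(f)=0$. \qed

\subsection*{Proof of Corollary~\ref{COR:implication}}
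In the coordinates $\kappa$, the positive distributions form an open set $\Omega$ containing zero. The list $\Sigma$ defines the linear subspace $\mathcal L_\Sigma$ on which every $\kappa_U$ vanishes on $T_U(\Sigma)$. This proves (i), and shows that the inclusions in (ii) are sufficient.

If one of the inclusions fails for $\sigma$, then $\mathcal L_\Sigma\cap\mathcal L_{\{\sigma\}}$ is a proper subspace of $\mathcal L_\Sigma$. There are finitely many statements, so some point of $\Omega\cap\mathcal L_\Sigma$ avoids all these subspaces. This point proves necessity in (ii), and also (iii). \qed

\subsection*{Proof of Theorem~\ref{THM:zero}}
(i)$\,\Rightarrow\,$(ii). The products $\prod_{v\in U}g_{j_v}(Y_v)$ form a basis of the functions on the table, and their expectations are positive when $\varpi$ is positive. Since $\log\mu^{j_U}=\sum_{C\subseteq U}\gamma^{j_C}$, the entries of $\gamma$ with $U\neq\emptyset$ form a smooth parameterization. Because the basis is adapted, $\sigma$ holds if and only if $\mu^{j_U}=\mu^{j_{U\cap A}}\mu^{j_{U\cap B}}$ for all split $U$ and all basis elements $j_v\in F(\sigma_v)$. The logarithm of the ratio of the two sides is the sum of $\gamma^{j_C}$ over the split sets $C\subseteq U$. By induction on $|U|$, the statement is equivalent to $\gamma^{j_U}=0$ for all these $U$ and $j_U$.

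(ii)$\,\Rightarrow\,$(i). Consider the model of $Y_1^\rho\ci Y_2$ at the uniform distribution. By Theorem~\ref{THM:linear}, the annihilator of its tangent space is $F(\rho)\otimes F$. By (ii), this space is spanned by the differentials of some of the parameters. Thus the spaces $F(\rho)\otimes F$, $\rho\in\C$, are spanned by subsets of one basis, so they generate a finite distributive lattice under sum and intersection. The map $W\mapsto W\otimes F$ is injective and preserves both operations, so the same is true of the spaces $F(\rho)$.

A finite distributive lattice of subspaces has an adapted basis \citep[see][Chapter~1]{pp2005}; we recall the argument. List the nonzero join-irreducible elements $W_1,W_2,\ldots$ in an order compatible with inclusion. Let $W_i^-$ be the largest lattice element properly contained in $W_i$, and choose a basis of a complement of $W_i^-$ in $W_i$. Distributivity gives $W_i\cap\sum_{j<i}W_j\subseteq W_i^-$, so the chosen vectors are independent. By induction, every lattice element is spanned by the chosen vectors that it contains. \qed

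\subsection*{Proof of Lemma~\ref{LEM:prime}}
Trivial statements need no argument. Let $\sigma$ have nonempty sides $A$ and $B$, and put $U=A\cup B$. By primality, for each $v\in U$ there is a functional $\lambda_v$ that does not vanish on $F(\sigma_v)$ but vanishes on $F(\pi)$ for every $\pi\in\C$ with $\pi\not\ge\sigma_v$. The product $\bigotimes_{v\in U}\lambda_v$ does not vanish on $T_U(\sigma)$. If $\Sigma\models\sigma$, then by Corollary~\ref{COR:implication} there is $\tau\in\Sigma$ such that it does not vanish on $T_U(\tau)$. This $\tau$ splits $U$ and has $\tau_v\ge\sigma_v$ for all $v\in U$.

Now take any $\tau\in\Sigma$ with these two properties, and let it split $U$ into $U'$ and $U''$. Put $A'=A\cap U'$, and define $A''$, $B'$, $B''$ similarly. In the rest of the proof every variable is collapsed as in $\sigma$, and we write only the index sets. Coarsening $\tau$ gives $A'B'\ci A''B''$. Coarsening $\sigma$ gives the statements $\sigma':A'\ci B'$ and $\sigma'':A''\ci B''$.

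Conversely, $\sigma$ is derivable from $\tau$, $\sigma'$ and $\sigma''$. Mixing $\sigma'$ with $A'B'\ci A''B''$ gives $A'\ci B'A''B''$. Mixing $\sigma''$ with $A''B''\ci B'$ gives $A''\ci B'B''$. Mixing $B'B''\ci A''$ with $B'B''A''\ci A'$ then gives $B\ci A$.

Thus $\Sigma\models\sigma$ if and only if such a $\tau$ exists and $\Sigma$ implies both $\sigma'$ and $\sigma''$. The resulting recursion splits a set at most $|U|-1$ times. It runs in polynomial time and produces a derivation.

For the error bound, let $P_S$ be the law of the collapsed variables in $S$, and pass through the sequence
\[
P_U,\qquad P_{U'}\otimes P_{U''},\qquad P_{A'}\otimes P_{B'}\otimes P_{A''}\otimes P_{B''},\qquad P_A\otimes P_B .
\]
Collapsing does not increase $\ell_1$ distances, so the three steps have lengths at most $\delta_\tau$, $\delta_{\sigma'}+\delta_{\sigma''}$ and $2\delta_\tau$. Hence $\delta_\sigma\le3\delta_\tau+\delta_{\sigma'}+\delta_{\sigma''}$, and induction gives $\delta_\sigma\le3(|U|-1)\max_{\tau\in\Sigma}\delta_\tau$. \qed

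\subsection*{Proof of Lemma~\ref{LEM:phenotype}}
(i) The sets split by $[\brho]$ are $\{0\}\cup C$ with $\emptyset\ne C\subseteq\{1,\ldots,n\}$. After cancelling the factor $F_0$, the conditions of Corollary~\ref{COR:implication} read
\[
\bigotimes_{v\in C}F(\rho_v)\subseteq\sum_{\btau\in\Tt}\bigotimes_{v\in C}F(\tau_v).
\]
The condition for the full set implies the others: to each factor $v\notin C$, apply a functional that does not vanish on $F(\rho_v)$.

(ii) Assume $\|\psi\|=1$. Give $Y=(Y_1,\ldots,Y_n)$ the distribution $|\psi|$, and let $Y_0$ record the sign of $\psi(Y)$. Each sign has probability $1/2$, and
\[
\pr(Y_0=\pm,\,Y=y)-\pr(Y_0=\pm)\,\pr(Y=y)=\pm\psi(y)/2 .
\]
Collapse by $\brho$ and sum the absolute values. \qed

\subsection*{Proof of Lemma~\ref{LEM:three}}
Let $\omega$ be minimal among the members of $\C$ whose space is not the sum of the spaces of the primes below or equal to them. Then $\omega$ is neither trivial nor prime. Put $W=F(\omega)$ and $W^-=\sum_{\rho\in\C,\,\rho<\omega}F(\rho)$. By minimality, $W^-$ is a sum of spaces of primes below $\omega$, so $W^-\ne W$.

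As $\omega$ is not prime, there are $\pi_1,\ldots,\pi_r\in\C$, with $\pi_i\not\ge\omega$, such that
\[
W\subseteq W^-+F(\pi_1)+\cdots+F(\pi_r).
\]
Take $r$ as small as possible; then $r\ge1$ and every $\pi_i$ is non-trivial. Set $\pi=\pi_1$, and let $\Hh$ consist of $\pi_2,\ldots,\pi_r$ and the non-trivial members of $\C$ strictly below $\omega$. Then (i) holds, and $W\not\subseteq H$ by the choice of $r$. The set $\Hh$ is nonempty because $W\not\subseteq F(\pi)$.

Choose a functional $\alpha$ that vanishes on $H$ but not on $W$. The partition $\omega\wedge\pi$ belongs to $\C$ and is strictly below $\omega$, so $\alpha$ vanishes on $W\cap F(\pi)=F(\omega\wedge\pi)$. There is therefore a functional $\phi_0$ on $F$ that equals $\alpha$ on $W$ and vanishes on $F(\pi)$. With $\phi_1=\alpha-\phi_0$, properties (ii) and (iii) hold. \qed

\subsection*{Proof of Lemma~\ref{LEM:words}}
Define $\Phi:F\to\R^2$ by $\Phi(f)=\phi_0(f)e_0+\phi_1(f)e_1$. Lemma~\ref{LEM:three} gives
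\begin{equation}\label{EQN:Phi}
\Phi F(\omega)=E_0,\qquad\Phi F(\pi)\subseteq E_1,\qquad\Phi H\subseteq E_* .
\end{equation}
If $\Sigma(\Ss)\models[\bomega]$, apply $\Phi^{\otimes n}$ to the inclusion of Lemma~\ref{LEM:phenotype}(i). This yields $E_{0^n}\subseteq\sum_{s\in\Ss}E_s$.

Conversely, assume the latter inclusion, and take $w_1,\ldots,w_n\in F(\omega)$. Write $w_v=g_v+h_v$ with $g_v\in F(\pi)$ and $h_v\in H$. Define $\Psi_v:\R^2\to F$ by $\Psi_ve_0=w_v$ and $\Psi_ve_1=g_v$, so that $\Psi_v(e_0-e_1)=h_v$. The map $\bigotimes_v\Psi_v$ sends $e_0^{\otimes n}$ to $\bigotimes_vw_v$. It sends each $E_s$ into the sum of the spaces $F(\btau)$ obtained from $s$. The products $\bigotimes_vw_v$ span $F(\bomega)$, so Lemma~\ref{LEM:phenotype}(i) gives $\Sigma(\Ss)\models[\bomega]$. \qed

\subsection*{Proof of Theorem~\ref{THM:main}(i)}
Lemma~\ref{LEM:prime} gives everything except the lower bound. Let $\Sigma=\{Y_v\ci Y_{V\setminus\{v\}}:v\in V\}$, which implies mutual independence. Form $q=\lfloor p/2\rfloor$ disjoint pairs of variables, and let $\sigma$ state that the first members are independent of the second members.

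Take the pairs independent and identically distributed, with the two members of each pair equal, and let any remaining variable be constant. Let $s<1$ be the sum of the squared probabilities of the levels of a paired variable. Then $\max_{\tau\in\Sigma}\delta_\tau=2(1-s)$ and $\delta_\sigma=2(1-s^q)$. The ratio tends to $q$ as $s\to1$. \qed

\subsection*{Proof of Theorem~\ref{THM:main}(ii)}
\emph{Upper bounds.} For every non-trivial $\rho\in\C$, fix an irredundant decomposition
\begin{equation}\label{EQN:decomp}
F(\rho)=F(\pi_1)+\cdots+F(\pi_r)
\end{equation}
with the $\pi_i$ prime; necessarily $r\le k-1$. If a real table $\nu$ on $I$ collapses to zero under every $\pi_i$, it does so under $\rho$. By finite-dimensionality, $\|\nu\|_\rho\le c\sum_i\|\nu\|_{\pi_i}$ for a constant $c\ge1$.

Suppose $\sigma_v=\rho$, and let $\sigma^i$ be $\sigma$ with $\sigma_v$ replaced by $\pi_i$. Consider the table of differences that defines $\delta_\sigma$, before $Y_v$ is collapsed. Applying the last inequality to each of its lines in direction $v$ gives
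\begin{equation}\label{EQN:pool}
\delta_\sigma\le c\sum_{i=1}^r\delta_{\sigma^i}.
\end{equation}
This argument uses only (\ref{EQN:decomp}), so it proves the validity of pooling in general.

Call a statement a \emph{component} of $\sigma$ if it is obtained by replacing every $\sigma_v$ with one of the primes in its decomposition. Components follow from $\sigma$ by coarsening, and $\sigma$ follows from its components by pooling one variable at a time. Lemma~\ref{LEM:prime} applies to each component. Hence the four rules are complete, and $K_p\le3(p-1)(ck)^p$. A component that is not implied certifies in polynomial time that $\Sigma\not\models\sigma$, so the problem is in coNP.

\emph{Hardness.} Fix a non-trivial $\rho\in\C$ that is not prime, so that $r\ge2$ in (\ref{EQN:decomp}). For $i=1,2$, irredundancy gives a functional $\lambda_i$ that does not vanish on $F(\pi_i)$ but vanishes on $F(\pi_j)$ for all $j\ne i$.

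It is coNP-complete to decide whether a disjunction of terms is a tautology, where each term is a conjunction of at most three literals on distinct variables among $x_1,\ldots,x_n$. For each term, take as premises all $[\btau]$ such that
\begin{itemize}
\item $\tau_v=\pi_1$ if the term contains $x_v$;
\item $\tau_v\in\{\pi_2,\ldots,\pi_r\}$ if it contains the negation of $x_v$;
\item $\tau_v=\rho$ otherwise.
\end{itemize}
There are at most $k^3$ premises for each term. The conclusion is $[\rho,\ldots,\rho]$.

Suppose that the formula is a tautology. Each product $\bigotimes_vF(\pi_{i_v})$ lies in the space of a premise: use a term satisfied by the assignment in which $x_v$ is true exactly when $i_v=1$. These products span $F(\rho)^{\otimes n}$, so the implication holds by Lemma~\ref{LEM:phenotype}(i).

Suppose instead that some assignment falsifies every term. Use $\lambda_1$ at its true variables and $\lambda_2$ at its false ones. The product of these functionals vanishes on the space of every premise but not on $F(\rho)^{\otimes n}$, so the implication fails.

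\emph{Lower bound on $K_p$.} Extend $\lambda_1$ and $\lambda_2$ by zero on the constants, and evaluate them on the indicators of unions of blocks of $\rho$. Each is nonzero on some block, so it vanishes on at most half of the unions. Both vanish on the empty union. Hence both are nonzero on some union $S$.

For every $i$, at least one of $\lambda_1,\lambda_2$ vanishes on $F(\pi_i)$. So $S$ is not a union of blocks of $\pi_i$, and some block of $\pi_i$ meets both $S$ and its complement. Choose a table $\nu$ on $I$ with total zero and $\|\nu\|=1$ that is positive on $S$ and negative elsewhere. Then $\|\nu\|_\rho=1$, whereas $\theta=\max_i\|\nu\|_{\pi_i}<1$. The statements $[\btau]$ with $\btau\in\{\pi_1,\ldots,\pi_r\}^n$ imply $[\rho,\ldots,\rho]$. Lemma~\ref{LEM:phenotype}(ii) with $\psi=\nu^{\otimes n}$ gives $K_{n+1}\ge\theta^{-n}$. \qed

\subsection*{Proof of Theorem~\ref{THM:main}(iii)}
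Fix an integer basis of each $F(\rho)$, and let $c\ge1$ bound the absolute values of all entries. Call the products of these basis vectors the \emph{basic} elements of the spaces $T_U(\tau)$. They are integer vectors with at most $k^p$ entries, each of absolute value at most $c^p$.

\medskip\noindent\emph{Step 1: membership in PSPACE and the upper bound on $M_p$.}
For each $U$, the inclusion in Corollary~\ref{COR:implication}(ii) is an equality between the ranks of two matrices of basic elements. These matrices have exponential size, and any entry can be computed in polynomial time. The rank of an integer matrix of bit length $L$ can be computed in space $O(\log^2L)$, since the problem is in uniform $\mathrm{NC}^2$ \citep{abo1999,borodin1977}. Running through the sets $U$ and recomputing entries when needed therefore takes polynomial space.

Since $\sum_U\dim F_U<k^p$, fewer than $k^p$ members of $\Sigma$ suffice to span all the spaces $T_U(\Sigma)$. Hence $M_p<k^p$.

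\medskip\noindent\emph{Step 2: the upper bound on $K_p$.}
Let $\Sigma\models\sigma$ and $\varepsilon=\max_{\tau\in\Sigma}\delta_\tau$. Since $\sum_\Pp|\Pp|!\le|U|^{|U|}$, formula (\ref{EQN:cumulant}) gives $|\kappa_U(f)|\le(cp)^{|U|}$ for every basic $f$.

Let $f$ be basic in $T_U(\tau)$, with $\tau\in\Sigma$. Replace the joint law of the two collapsed sides of $\tau$ by the product of their laws. This changes each $m_C(f)$ by at most $c^{|C|}\varepsilon$ and makes $\kappa_U(f)$ zero. By (\ref{EQN:cumulant}), the original cumulant satisfies $|\kappa_U(f)|\le(cp)^p\varepsilon$.

A basic element of $T_U(\sigma)$ is a combination of $d\le k^p$ linearly independent basic elements of the premises. By Cramer's rule and integrality, the coefficients have absolute value at most $d!\,c^{pd}$. Hence $|\kappa_U(f)|\le2^{2^{O(p)}}\varepsilon$ for every $U$ and every basic $f\in T_U(\sigma)$.

The right side of (\ref{EQN:split}) has at most $p^p$ terms, each containing such a factor, so a bound of the same form holds for the left side. Finally, the indicator of a block of $\sigma_v$ is a combination, with bounded coefficients, of $1$ and the basis of $F(\sigma_v)$. Expanding each of the at most $k^p$ terms of $\delta_\sigma$ gives $\delta_\sigma\le2^{2^{O(p)}}\varepsilon$.

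\medskip\noindent\emph{Step 3: PSPACE-hardness.}
Consider a multigraph of maximum degree three with edge weights in $\{1,2\}$. An orientation is \emph{legal} if the total weight entering each vertex is at least two. A \emph{move} passes between legal orientations by reversing one edge. \citet[Theorem~5 of the arXiv version]{hd2005} proved that it is PSPACE-complete to decide whether a given edge can be reversed by a sequence of moves from a given legal orientation.

Encode the orientations by $\{0,1\}^n$, with the initial one as $0^n$. An edge $j$ shares an endpoint with at most four other edges. Consider each orientation of these neighbours for which the constraints at the endpoints of $j$ hold under both directions of $j$. For each of them, put in $\Ss$ the word with $*$ at $j$, the given bits at the neighbours, and $?$ elsewhere. Add one word with $1$ at the target edge and $?$ elsewhere.

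The words with a star say that $z$ is constant on the components of a certain graph on $\{0,1\}^n$. In this graph, the neighbours of a legal orientation are exactly the orientations obtained from it by a move. The last word says that $z$ vanishes wherever the target edge is reversed. If such an orientation is reachable from $0^n$, then $\Ss$ forces $0^n$. If not, the indicator of the component of $0^n$ satisfies $\Ss$, so $0^n$ is not forced. The list $\Sigma(\Ss)$ has $O(n)$ members, and Lemma~\ref{LEM:words} completes the reduction.

\medskip\noindent\emph{Step 4: the lower bound on $M_p$.}
As in \citet{studeny1992}, we exhibit a set of statements that is closed under all short rules but not under implication. For $n\ge21$, the graph of the $n$-cube has an induced cycle of length $\ell\ge\frac{77}{256}2^n$ \citep{ak1991}. Each of its edges $\{x,x'\}$ is described by a word with one star and no $?$. The space of this word is the line spanned by $e_x-e_{x'}$, where $e_x=\bigotimes_ve_{x_v}$. Call these lines $L_0,\ldots,L_{\ell-1}$. By symmetry we may assume that $L_0$ belongs to the word $*0^{n-1}$. They have two properties.
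\begin{itemize}
\item[(a)] Any $\ell-1$ of the lines are independent, and their sum contains the remaining line.
\item[(b)] Every nonzero product vector in $L_0+\cdots+L_{\ell-1}$ lies on one of the lines.
\end{itemize}
Property (a) holds for the edges of any cycle. For (b), the support of a nonzero product vector is a subcube. An induced cycle of length greater than four contains no square, so here the support is a vertex or an edge of the cycle. The coordinates also sum to zero, and (b) follows.

Let $\Theta$ act on the first factor of $(\R^2)^{\otimes n}$ by $e_0\mapsto e_0-e_1$ and $e_1\mapsto-e_1$. It is an involution that exchanges $E_0$ with $E_*$ and preserves $E_1$ in that factor. Thus $\Theta L_i=E_{s_i}$ for words $s_i$, with $s_0=0^n$. By (a), the set $\Ss=\{s_1,\ldots,s_{\ell-1}\}$ forces $0^n$, and so $\Sigma(\Ss)\models[\bomega]$.

Let $V=\{0,\ldots,n\}$, choose a functional $\lambda\ne0$ on $F_0$, and define
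\[
\Lambda=\Theta\circ(\lambda\otimes\Phi^{\otimes n}):F_V\to(\R^2)^{\otimes n}.
\]
Let $\Gamma$ be the set of statements $\tau$, possibly involving further variables, such that $\Lambda T_V(\tau)\subseteq L_i$ for some $i\ge1$. By (\ref{EQN:Phi}), $\Gamma$ contains $\Sigma(\Ss)$. It does not contain $[\bomega]$, because $\Lambda T_V([\bomega])=L_0$.

Suppose that $\tau$ is implied by at most $\ell-2$ members of $\Gamma$. By Corollary~\ref{COR:implication}, the space $\Lambda T_V(\tau)$ lies in the sum of at most $\ell-2$ of the lines $L_1,\ldots,L_{\ell-1}$. This space is a tensor product of subspaces. If it had dimension at least two, it would contain infinitely many lines of product vectors, contrary to (b). So it is zero or one of the lines $L_i$, and by (a) it is not $L_0$. Hence $\tau\in\Gamma$. No derivation whose steps have at most $\ell-2$ premises can leave $\Gamma$, and therefore $M_{n+1}\ge\ell-1$.

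\medskip\noindent\emph{Step 5: the lower bound on $K_p$.}
We build equations that halve a value at every step of a binary counter. Let $n=m+8$ with $m\ge2$. Write the points of the cube as $(y,w)$, with $y\in\{0,1\}^8$ and $w\in\{0,1\}^m$.

Start with the word $0^8?^m$ and the 28 words that have stars in two of the first eight positions and $?$ elsewhere. They say that $z(0,w)=0$ and that all mixed second differences in $y$ vanish. Equivalently,
\[
z(y,w)=\sum_{i=1}^8y_i\,z_i(w)
\]
for eight functions $z_i$, which we name $u_h,u'_h,r_{h0},r_{h1}$ for $h=1,2$. A further word whose first eight letters are bits now constrains the sum of the functions selected by those bits.

The counter is the reflected Gray code \citep[Section~7.2.1.1]{knuth2011}. Move~1 flips the first bit of $w$. Move~2 flips the bit that follows the first $1$, and is undefined at $0^m$ and $0^{m-1}1$. Each move is its own inverse. Applying them alternately from $0^m$, starting with move~1, lists all the strings as $w_0,\ldots,w_N$, where $N=2^m-1$ and $w_N=0^{m-1}1$.

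Fix $j\in\{1,\ldots,m\}$ and $b\in\{0,1\}$, and put $h=\min(j,2)$. The strings $w$ at which move $h$ flips bit $j$ from the value $b$ form a subcube. It is $b\,?^{m-1}$ if $j=1$, and $0^{j-2}1\,b\,?^{m-j}$ otherwise. For all $w$ in this subcube, with $w'$ the result of the move, impose
\begin{equation}\label{EQN:counter}
\begin{aligned}
u_h(w)+r_{hb}(w)&=0,&\qquad r_{hb}(w)-r_{hb}(w')&=0,\\
u'_h(w)+r_{hb}(w)&=0,&\qquad r_{hb}(w')+u_{3-h}(w')+u'_{3-h}(w')&=0 .
\end{aligned}
\end{equation}
Each of these four conditions is a single word, so they contribute $8m$ words in all.

Let $h_t=1$ for even $t$ and $h_t=2$ for odd $t$. Let $x_t$ be the point with counter $w_t$ whose first eight bits select $u_{h_t}$ and $u'_{h_t}$. Equations (\ref{EQN:counter}) give $z(x_t)=2z(x_{t+1})$ for $t<N$. Add the word $x_N$. The resulting set $\Ss$ of $8m+30$ words forces $x_0$.

We now define a function that almost satisfies $\Ss$. For $t<N$, let $b_t$ be the value in $w_t$ of the bit that is flipped to give $w_{t+1}$. Put
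\begin{align*}
u_{h_t}(w_t)=u'_{h_t}(w_t)&=2^{-t-1}&&(0\le t\le N),\\
r_{h_tb_t}(w_t)=r_{h_tb_t}(w_{t+1})&=-2^{-t-1}&&(0\le t<N),
\end{align*}
and let all other values be zero. Every instance of (\ref{EQN:counter}) has $h=h_t$ and $(w,w')$ equal to $(w_t,w_{t+1})$ or $(w_{t+1},w_t)$, for some $t$. In the first case $b=b_t$, and the equations hold by substitution. In the second case $b=1-b_t$, and every term is zero. So this $z$ satisfies every word of $\Ss$ except $x_N$, and
\begin{equation}\label{EQN:z}
z(x_0)=1,\qquad z(x_N)=2^{-N},\qquad\sum_x|z(x)|\le2^7\sum_{i,w}|z_i(w)|\le2^9 .
\end{equation}
Exchange $0$ and $1$ in two positions, both in $\Ss$ and in $z$, so that $x_0=0^n$. Then $x_N$ has five ones, and $\Sigma(\Ss)\models[\bomega]$ by Lemma~\ref{LEM:words}.

Represent the functionals $\phi_0$ and $\phi_1$ by tables on $I$ with total zero, and put
\[
\psi=\sum_{x\in\{0,1\}^n}z(x)\,\phi_{x(1)}\otimes\cdots\otimes\phi_{x(n)},
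\]
where $x(v)$ is the $v$th bit of $x$. This table sums to zero along each coordinate. Hence $\|\psi\|_\btau=0$ if and only if $\psi$ annihilates $F(\btau)$. On $F^{\otimes n}$ it acts as $z\circ\Phi^{\otimes n}$. By (\ref{EQN:Phi}), $\|\psi\|_\btau=0$ for every premise other than the statement $[\btau^*]$ obtained from $x_N$. Moreover, $\phi_1$ collapses to zero under $\omega$, and $\phi_0$ collapses to zero under $\pi$. Only one term of $\psi$ therefore survives each of the two collapsings $\bomega$ and $\btau^*$, and
\begin{equation}\label{EQN:ratio}
\|\psi\|_\bomega=\|\phi_0\|_\omega^n>0,\qquad
\|\psi\|_{\btau^*}=2^{-N}\,\|\phi_0\|_\omega^{n-5}\,\|\phi_1\|_\pi^5 .
\end{equation}
By Lemma~\ref{LEM:phenotype}(ii), $K_{n+1}$ is at least a positive constant times $2^N$, where $N=2^{n-8}-1$. \qed

\subsection*{Proof of Corollary~\ref{COR:count}}
The lines of the dichotomizations in $\C$ are distinct and span $F$, which has dimension $k-1$. If there are exactly $k-1$ of them, they give an adapted basis. The space of any member not above a dichotomization $\pi$ is spanned by some of the other lines, so $\pi$ is prime. As $k\ge3$, the member $\hat1$ is not prime. Thus $\C$ is of type II.

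If there are more than $k-1$ lines, one of them lies in the sum of the others. Its dichotomization is not prime and has only $\hat0$ below it, so $\C$ is of type III. An adapted basis would contain a vector from every line, which is impossible. Theorem~\ref{THM:zero} gives the remaining assertions. \qed

\subsection*{Proof of Corollary~\ref{COR:snp}}
Order the levels as $WW,WM,MM$. Lemma~\ref{LEM:three} holds with $\omega=D$, $\pi=R$, $\Hh=\{O\}$, $\phi_0=(1,-1,0)$ and $\phi_1=(0,1,-1)$. Each word then gives one statement, and by Lemma~\ref{LEM:phenotype} the phenotype may be binary.

The words of Step~3 have at most five letters other than $?$, which together with Step~1 proves (i). Step~5 uses $8m+30=8n-34$ words. Here $\|\phi_0\|_D=\|\phi_1\|_R=2$, so (\ref{EQN:ratio}) gives $\|\psi\|_\bomega=2^n$ and $\|\psi\|_{\btau^*}=2^{n-N}$. By (\ref{EQN:z}), $2^n\le\|\psi\|\le2^{n+9}$. Part (ii) follows from Lemma~\ref{LEM:phenotype}(ii). \qed

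\end{document}
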